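\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Fr}{\mathrm F}
\newcommand{\be}{\mathbf e}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

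\title{A Short Proof That Actor-Critic Finds Nash Equilibria of Linear-Quadratic Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Fu, Yang, Chen and Wang that model-free actor-critic converges linearly to the Nash equilibrium of a discrete-time linear-quadratic mean-field game with ergodic cost. We give a short, self-contained proof covering the mean-field iteration, the actor, and the temporal difference critic. It needs no truncation, mixing coefficients, Kronecker products, or matrix perturbation bounds, and the only result it quotes is Burkholder's inequality. The number of outer iterations, the accuracy, and the confidence are those of the original theorem, and shorter trajectories suffice. The hypotheses as originally printed need repair: we exhibit a game that satisfies them and has no equilibrium. We state them in the form in which the original argument uses them.
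\end{abstract}

\section{Introduction}

Multi-agent reinforcement learning asks whether agents who observe only states and costs can learn a Nash equilibrium. For large symmetric populations, the mean-field games of \cite{huang2006} and \cite{lasry2007} reduce the question to a single-agent control problem coupled with a fixed-point equation. For linear dynamics and quadratic ergodic costs, \cite{fu2020}, abbreviated FYCW below, analyze an algorithm with three nested loops. A gradient temporal difference critic evaluates the current policy, an actor improves it, and an outer loop updates the population mean. Their Theorem 4.1 states that $O(\log(1/\varepsilon))$ outer rounds give an $\varepsilon$-accurate equilibrium with probability $1-\varepsilon^5$.

However, the proof is long. It rests on two further theorems, eight propositions, and seventeen lemmas. Six of the lemmas are imported, among them a $\beta$-mixing estimate, a saddle-point theorem for mixing data, and a perturbation bound for Lyapunov equations.

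We prove the theorem from scratch. Four observations remove most of the work.
\begin{itemize}
\item[(i)] \emph{Miscentered features are still exact.} A translate of a quadratic is a quadratic, so features centered at an estimated mean represent the action-value function without error. The critic's matrix is invertible because its quadratic form dominates a one-step variance. We never compute this matrix, and we need no comparison between an ideal and an estimated objective.
\item[(ii)] \emph{The duality gap is unnecessary.} We test the critic's iterates against finitely many deterministic points. The noise is then a weighted sum of polynomials of a Gaussian process, and one moment bound handles both its dependence and its unboundedness.
\item[(iii)] \emph{The state cost absorbs the actor's error.} One matrix inequality shows that a noisy step is stabilizing and that it makes progress. No noiseless step is introduced for comparison.
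\item[(iv)] \emph{The best response is an orthogonal projection.} By Pythagoras' theorem, the excess cost directly controls the error in the next mean-field state.
\end{itemize}

The statement printed in FYCW is not literally true (Example \ref{ex:counter}). In \S\ref{sec:main} we list the repairs, each of which replaces a printed condition by the property that their proof draws from it. The conclusion is unchanged.

\vskip5pt
\noindent{\bf Related Work.}
The model, the algorithm, the splitting of the cost, the formula for the optimal intercept, and the view of the outer loop as a perturbed contraction are due to FYCW. Their inner loop extends \cite{yang2019}, whose critic descends from \cite{sutton2009} and \cite{liu2015}. We know of no other proof of their theorem. \cite{wang2020} prove a model-based analogue in continuous time, with a contraction condition that uses norms of inverses, as ours does. \cite{zaman2020} treat non-stationary equilibria.

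For the regulator without drift, the cost difference identity and gradient dominance come from \cite{fazel2018}; we reprove both. \cite{ju2022} show that the cost depends on the gradient error only through its square, which we also exploit. They obtain a better sample complexity than ours with a different, multi-epoch critic, and their proof retains the perturbation and mixing arguments. \cite{zhou2023} assume uniform stability of the iterates, and \cite{cui2025} study perturbed gradient steps through input-to-state stability. Using the old value matrix as a Lyapunov function for the new gain goes back to \cite{hewer1971}. \cite{na2026} use such matrix inequalities for a noiseless actor-critic iteration, and Lemma \ref{lem:actor} is a noisy version of the same idea.

Our critic analysis borrows three standard devices. They are the telescoping inequality for projected stochastic gradients \citep{nemirovski2009}, the positivity of the average-cost temporal difference matrix \citep{tsitsiklis1999}, and the martingale decomposition of \cite{gordin1969}. The last is the Poisson equation method of stochastic approximation \citep{benveniste1990}; see \cite{lee2026} for a recent application to temporal difference learning.

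\vskip5pt
\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\|x\|_X^2=x^\top Xx$. The spectral radius is $\rho(\cdot)$, the least singular value is $\smin(\cdot)$, and the standard basis vectors are $\be_i$. A tuple $(x,u)$ is a stacked column vector, whereas $[A\ B]$ is a block row. The map $\svec$ is the usual isometry from symmetric matrices with the Frobenius norm to vectors.

\section{Linear-Quadratic Mean-Field Game}

Once the population mean is frozen, each agent faces a drifted linear-quadratic regulator.

\begin{problem}[D-LQR]\label{prob:dlqr}
For $\mu\in\RR^m$, put $v=\overline A\mu+d$. Minimize $J_\mu(\pi)=\lim_{T\to\infty}T^{-1}\sum_{t<T}\EE c(x_t,u_t)$, where
\[
x_{t+1}=Ax_t+Bu_t+v+\omega_t,\qquad c(x,u)=x^\top Qx+u^\top Ru+\mu^\top\overline Q\mu,
\]
over the policies $\pi_{K,b}$ given by $u_t=-Kx_t+b+\sigma\eta_t\in\RR^k$. The noises $\omega_t\sim\mathcal N(0,\Psi_\omega)$ and $\eta_t\sim\mathcal N(0,I)$ are all independent.
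\end{problem}

Throughout, $Q,R,\Psi_\omega\succ0$, $\overline Q\succeq0$, and $\sigma>0$. Put
\[
A_K=A-BK,\qquad Q_K=Q+K^\top RK,\qquad \Psi=\Psi_\omega+\sigma^2BB^\top,\qquad W=\diag(Q,R).
\]
The gain $K$ is \emph{stabilizing} if $\rho(A_K)<1$. Other gains have infinite cost, because the covariance of $x_t$ dominates $\sum_{j<t}A_K^j\Psi(A_K^j)^\top$. Let $\Lambda_1(\mu)$ be the optimal policy of Problem \ref{prob:dlqr}, and let $\Lambda_2(\mu,\pi)$ be the stationary mean of $x_t$ under $\pi$.

\begin{definition}[Nash Equilibrium Pair]
A Nash equilibrium pair is a solution $(\mu^*,\pi^*)$ of $\pi^*=\Lambda_1(\mu^*)$ and $\mu^*=\Lambda_2(\mu^*,\pi^*)$.
\end{definition}

\section{Mean-Field Actor-Critic}

We state the condition for a unique equilibrium and then recall the algorithm of FYCW.

\subsection{Existence and Uniqueness of Nash Equilibrium Pair}

Let $\Xi=(I-A)Q^{-1}(I-A)^\top+BR^{-1}B^\top$.

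\begin{assumption}\label{ass}
The matrices $B$ and $\overline A$ are nonzero, and the following hold.
\begin{itemize}
\item[(i)] The equation $X=Q+A^\top XA-A^\top XB(R+B^\top XB)^{-1}B^\top XA$ has a unique positive definite solution $X^*$. We put $K^*=(R+B^\top X^*B)^{-1}B^\top X^*A$.
\item[(ii)] For some $\kappa\ge\|(I-A_{K^*})^{-1}\|$, we have $L_0:=\kappa(\|B\|L_1+\|\overline A\|)<1$, where
\[
L_1=\|\Xi^{-1}\overline A\|\cdot\|K^*Q^{-1}(I-A)^\top-R^{-1}B^\top\|.
\]
\end{itemize}
\end{assumption}

The inverses in (ii) exist by (i), as shown in \S\ref{pf:best}.

\begin{proposition}\label{prop:nash}
Under Assumption \ref{ass}, the map $\Lambda(\mu)=\Lambda_2(\mu,\Lambda_1(\mu))$ has Lipschitz constant $L_*<L_0$, and the intercept of $\Lambda_1(\mu)$ is $L_1$-Lipschitz in $\mu$. There is exactly one Nash equilibrium pair $(\mu^*,\pi_{K^*,b^*})$.
\end{proposition}
\begin{proof} Deferred to \S\ref{pf:nash}. \end{proof}

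FYCW take $\kappa=[1-\rho(A_{K^*})]^{-1}$ and use it as a bound on $\|(I-A_{K^*})^{-1}\|$. This is valid when $A_{K^*}$ is normal, but not in general.

\begin{example}\label{ex:counter}
Let $m=3$, $k=1$, $Q=I$, $R=1$, $A=2\be_1\be_2^\top$, $B=\be_3/3$, $\overline A=\be_2\be_1^\top/2$, and $d=\be_1$. Then $X^*=\diag(1,5,1)$, $K^*=0$, $\rho(A_{K^*})=0$, and $L_1=\sqrt{29}/6$. The printed value of $L_0$ is $\sqrt{29}/18+1/2<1$. Yet there is no equilibrium, since the first two coordinates of $\mu^*$ would satisfy $\mu^1=2\mu^2+1$ and $\mu^2=\mu^1/2$.
\end{example}

\subsection{Mean-Field Actor-Critic for LQ-MFG}

The outer loop iterates an approximation of $\Lambda$.

\begin{algorithm}[H]
\caption{Mean-Field Actor-Critic.}\label{alg:outer}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\mu_0$, a stabilizing policy $\pi_0$, and $S$.
\STATE For $s=0,\ldots,S-1$, run Algorithm \ref{alg:actor} from $(\mu_s,\pi_s)$. Call the resulting policy $\pi_{s+1}=\pi_{K_{s+1},b_{s+1}}$ and the resulting estimated mean $\mu_{s+1}$.
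\STATE {\bf Output:} $(\mu_S,\pi_S)$.
\end{algorithmic}
\end{algorithm}

\subsection{Natural Actor-Critic for D-LQR}

Fix $\mu$ and write $J(K,b)=J_\mu(\pi_{K,b})$. For stabilizing $K$, define
\[
P_K=Q_K+A_K^\top P_KA_K,\qquad \Phi_K=\Psi+A_K\Phi_KA_K^\top,\qquad \Upsilon_K=W+[A\ B]^\top P_K[A\ B].
\]
In terms of the blocks of $\Upsilon_K$, put $U_K=\Upsilon_K^{22}=R+B^\top P_KB$ and $E_K=\Upsilon_K^{22}K-\Upsilon_K^{21}$. The pair $z_t=(x_t,u_t)$ satisfies
\begin{equation}\label{eq:z}
z_{t+1}=Fz_t+(v,\,b-Kv)+(\omega_t,\,\sigma\eta_{t+1}-K\omega_t),\qquad F=\begin{pmatrix}I\\-K\end{pmatrix}[A\ B].
\end{equation}
The equation for $P_K$ gives
\begin{equation}\label{eq:ups}
\Upsilon_K=W+F^\top\Upsilon_KF.
\end{equation}
Hence $\rho(F)<1$ by Lemma \ref{lem:lyap}, and the stationary law is Gaussian with mean
\begin{equation}\label{eq:mean}
\bar z=(I-F)^{-1}(v,\,b-Kv)=(\mu_{K,b},\,b-K\mu_{K,b}),\qquad \mu_{K,b}=(I-A_K)^{-1}(Bb+v).
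\end{equation}
In particular $b=[K\ I]\bar z$. The stationary covariance of $x_t$ is $\Phi_K$, so
\begin{equation}\label{eq:cost}
J(K,b)=J_1(K)+\|\bar z\|_W^2+\sigma^2\tr R+\mu^\top\overline Q\mu,\qquad J_1(K)=\tr(Q_K\Phi_K)=\tr(P_K\Psi).
\end{equation}
We set $J_1(K)=\infty$ if $K$ is not stabilizing.

\begin{proposition}\label{prop:best}
Under Assumption \ref{ass}(i), the gain $K^*$ is stabilizing. Put
\[
z^*(\mu)=\bigl(Q^{-1}(I-A)^\top\Xi^{-1}v,\ -R^{-1}B^\top\Xi^{-1}v\bigr),\qquad b^K=[K\ I]z^*(\mu),\qquad b^*(\mu)=b^{K^*},
\]
and $J^*=J(K^*,b^*(\mu))$. For every stabilizing $K$ and every $b$,
\begin{align}
J(K,b)-J^*&=J_1(K)-J_1(K^*)+\|\bar z-z^*(\mu)\|_W^2,\label{eq:pyth}\\
J_1(K)-J_1(K^*)&\ge\smin(\Psi)\,\smin(R)\,\|K-K^*\|_\Fr^2,\label{eq:growth}
\end{align}
and $\bar z=z^*(\mu)$ exactly when $b=b^K$. Thus $\Lambda_1(\mu)=\pi_{K^*,b^*(\mu)}$, and $\Lambda(\mu)$ is the state block of $z^*(\mu)$.
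\end{proposition}
\begin{proof} Deferred to \S\ref{pf:best}. \end{proof}

The actor can therefore optimize $K$ first and $b$ afterwards. Its critic, Algorithm \ref{alg:critic} in \S\ref{sec:critic}, returns estimates $\hat\Upsilon$, $\hat g^u$, and $\hat\mu$ of $\Upsilon_K$, $\nabla_bJ(K,b)$, and $\mu_{K,b}$.

\begin{algorithm}[H]
\caption{Natural Actor-Critic for D-LQR.}\label{alg:actor}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\mu$, $\pi_{K_0,b_0}$, iteration counts $N,H$, and stepsizes $\gamma,\gamma^b$.
\STATE For $n=0,\ldots,N-1$, evaluate $\pi_{K_n,b_0}$ and set $K_{n+1}=K_n-\gamma(\hat\Upsilon^{22}K_n-\hat\Upsilon^{21})$.
\STATE For $h=0,\ldots,H-1$, evaluate $\pi_{K_N,b_h}$ and set $b_{h+1}=b_h-\gamma^b\hat g^u$.
\STATE {\bf Output:} $\pi_{K_N,b_H}$ and the estimate $\hat\mu$ obtained by evaluating it.
\end{algorithmic}
\end{algorithm}

FYCW write the direction in Line 3 as $\hat\Upsilon^{22}(b-K\hat\mu)+\hat\Upsilon^{21}\hat\mu+\hat q$. Substituting their definition of $\hat q$ gives exactly $\hat g^u$.

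\section{Global Convergence Results}\label{sec:main}

\begin{theorem}[Convergence of Algorithm \ref{alg:outer}]\label{thm:main}
Let Assumption \ref{ass} hold, let $\mu_0\ne\mu^*$, and fix any $C_0>0$. For sufficiently small $\varepsilon>0$, take
\begin{equation}\label{eq:S}
S>\frac{\log(\|\mu_0-\mu^*\|/\varepsilon)}{\log(1/L_0)}.
\end{equation}
In round $s$, choose the inputs of Algorithm \ref{alg:actor} as in Theorem \ref{thm:actor}, with any tolerance
\begin{equation}\label{eq:tol}
0<\varepsilon_s\le C_0(1+\|\mu_s\|)\,2^{-s}\varepsilon^2.
\end{equation}
Then, with probability at least $1-\varepsilon^5$, we have $J_{\mu_s}(\pi_{s+1})-\min_\pi J_{\mu_s}(\pi)<\varepsilon_s$ for all $s<S$, and
\[
\|\mu_S-\mu^*\|\le\varepsilon,\qquad\|K_S-K^*\|_\Fr\le\varepsilon,\qquad\|b_S-b^*\|\le(1+L_1)\varepsilon.
\]
\end{theorem}
\begin{proof} Deferred to \S\ref{pf:main}. \end{proof}

Condition \eqref{eq:S} and the conclusion are those of FYCW. Their tolerance (4.2) is a minimum of three terms, the second of which is a constant times $\|\Lambda(\mu_s)\|2^{-s}\varepsilon^2$, so it is covered by \eqref{eq:tol}. Their formulas are defined only when $B\ne0$, $\overline A\ne0$, and $\mu_0\ne\mu^*$. Their trajectories have lengths of order $\varepsilon_s^{-5}$ to $\varepsilon_s^{-12}$, whereas $\varepsilon_s^{-3}$ suffices here.

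Besides the constant $\kappa$, we repair the following inputs of their Theorem B.4.
\begin{itemize}
\item[(i)] The critic's projection set must contain the target parameter, as their Lemma D.6 is meant to ensure. Their set caps the estimated cost at $J(K_0,b_0)$, but $J(K_n,b_0)$ can exceed this cap. For instance, take $A=0$, $B=Q=R=1$, $b_0=-v/4$, and $v$ large. Moving from $K_0=1/2$ to $K^*=0$ raises $\|\bar z\|_W^2$ from $v^2/2$ to $5v^2/8$. We allow all sets that satisfy Definition \ref{def:sets}.
\item[(ii)] The stepsize $\gamma^b$ is at most the reciprocal of the smoothness constant, as their descent inequality requires. The printed condition omits the reciprocal.
\item[(iii)] The constant in the bound on $N$ includes the factor $[\smin(\Psi)\smin(R)]^{-1}$ dictated by their recursion. Also, the $j$-th critic call uses at least $j$ samples. This clause is automatic for $N$ and $H$ of the prescribed logarithmic order, and it keeps the union bound valid for larger values.
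\end{itemize}
We also correct four misprints: the sign of $K^*$, the power of $\sigma$ in $\Psi$, a factor $2$ in the linear part of the critic's target, and a transpose in the critic's primal update. For the last we follow their own gradient formula and \cite{yang2019}.

\section{Conclusion}

The convergence of mean-field actor-critic follows from an orthogonal decomposition for the outer loop, a Lyapunov inequality for the actor, and a moment bound for the critic. Like FYCW, we start each critic trajectory from the stationary law and use the Gaussian form of the noise. We have not optimized the trajectory lengths.

\appendix

\section{Notations in the Appendix}

The \emph{size} of $(K,b,\mu)$ is $\max\{2,J_1(K),\|b\|,\|\mu\|\}$. Given a bound $\ell$ on the size, $\poly(\ell)$ stands for $C\ell^C$, and $a\lesssim a'$ means $a\le\poly(\ell)\,a'$. The constant $C$ may change between occurrences. It depends only on the model, the stepsize constant $\gamma_0$, the moment order $p$, and the polynomial chosen in Theorem \ref{thm:actor}(d). We write $\|Y\|_{L^p}=(\EE\|Y\|^p)^{1/p}$, always with $p\ge2$. The covariance of the noise in \eqref{eq:z} is
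\[
\Sigma=\begin{pmatrix}I&0\\-K&I\end{pmatrix}\diag(\Psi_\omega,\sigma^2I)\begin{pmatrix}I&0\\-K&I\end{pmatrix}^\top.
\]

\section{Auxiliary Algorithms and Analysis}

\subsection{Results in D-LQR}

We first identify the action-value function, up to an additive constant.

\begin{proposition}\label{prop:bellman}
For stabilizing $K$, put $g=2(I-F^\top)^{-1}W\bar z$ and $f(z)=\|z-\bar z\|_{\Upsilon_K}^2+g^\top(z-\bar z)$. Then
\begin{equation}\label{eq:bellman}
J(K,b)+f(z_t)-\EE[f(z_{t+1})\mid z_t]=c(z_t),
\end{equation}
and $\nabla_bJ(K,b)$ is the action block $g^u$ of $g$. The Hessian $\mathcal H_K=\nabla^2_{bb}J$ does not depend on $b$. If $J_1(K)\le\ell$, its extreme eigenvalues satisfy $1\lesssim\nu_K\le\iota_K\lesssim1$.
\end{proposition}
\begin{proof} Deferred to \S\ref{pf:bellman}. \end{proof}

The target of the critic is $\zeta_{K,b}=(J(K,b),\svec\Upsilon_K,g)$.

\begin{lemma}\label{lem:bounds}
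If $(K,b,\mu)$ has size at most $\ell$ and $z_t$ is stationary, then
\[
\|K\|+\|\Sigma^{-1}\|+\sum_{j\ge0}\|F^j\|+\|z_t\|_{L^p}+\|\zeta_{K,b}\|\lesssim1.
\]
\end{lemma}
\begin{proof} Deferred to \S\ref{pf:bounds}. \end{proof}

\begin{definition}\label{def:sets}
Closed convex sets $\cV_\zeta,\cV_\xi$ are \emph{$D$-admissible} for $\pi_{K,b}$ if both lie in the centered ball of radius $D$, the set $\cV_\zeta$ contains $\zeta_{K,b}$, and $\cV_\xi$ contains the centered ball of radius $1/D$.
\end{definition}

Suppose that the input $(K_0,b_0,\mu)$ of Algorithm \ref{alg:actor} has size at most $\ell$. Put $J_0=J(K_0,b_0)$ and
\[
\cP=\{(K,b):J_1(K)\le J_0,\ J(K,b)\le J(K,b_0)+1\},\qquad \beta=\gamma\,\smin(\Psi)\,\smin(R)/\|\Phi_{K^*}\|.
\]
Lemma \ref{lem:bounds} gives $J_0\lesssim1$, and then $J(K,b_0)\lesssim1$ on $\cP$. Since $\|\bar z\|_W^2\le J(K,b)$ and $b=[K\ I]\bar z$, every policy in $\cP$ has size $\lesssim1$. In particular, centered balls of one sufficiently large radius $\poly(\ell)$ are admissible on all of $\cP$.

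\begin{theorem}[Convergence of Algorithm \ref{alg:actor}]\label{thm:actor}
Let Assumption \ref{ass}(i) hold, let $(K_0,b_0,\mu)$ have size at most $\ell$, and let $0<\varepsilon\le1/\poly(\ell)$. Choose the inputs so that
\begin{itemize}
\item[(a)] $0<\gamma\le[\|R\|+\|B\|^2J_0/\smin(\Psi)]^{-1}$ and $N\ge\beta^{-1}\log(4(J_0-J^*)/\varepsilon)$;
\item[(b)] $0<\gamma^b\le1/\iota_{K_N}$ and $H\ge(2\gamma^b\nu_{K_N})^{-1}\log(4[J(K_N,b_0)-J(K_N,b^{K_N})]/\varepsilon)$;
\item[(c)] the $j$-th critic call has $T,\tilde T\ge\max\{\varepsilon^{-3},j\}$;
\item[(d)] calls at policies in $\cP$ use $D$-admissible sets, where $D$ is a fixed polynomial in $\ell$.
\end{itemize}
Then, with probability at least $1-\varepsilon^{10}$,
\[
J(K_N,b_H)-J^*<\varepsilon,\qquad\|\hat\mu-\mu_{K_N,b_H}\|\le\sqrt\varepsilon.
\]
\end{theorem}
\begin{proof} Deferred to \S\ref{pf:actor}. \end{proof}

\subsection{Primal-Dual Policy Evaluation Algorithm}\label{sec:critic}

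We write the critic in matrix form. Each call draws two fresh, independent, stationary trajectories of the policy being evaluated.

\begin{algorithm}[H]
\caption{Primal-Dual Gradient Temporal Difference.}\label{alg:critic}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\mu$, $\pi_{K,b}$, lengths $\tilde T,T$, stepsizes $\gamma_t=\gamma_0t^{-1/2}$ for $t\ge1$, and $(\zeta_0,\xi_0)\in\cV_\zeta\times\cV_\xi$.
\STATE From the first trajectory, set $\hat\mu=\tilde T^{-1}\sum_{t=1}^{\tilde T}\tilde x_t$, $\hat z=(\hat\mu,\,b-K\hat\mu)$, and
\[
\psi(z)=\bigl(\svec[(z-\hat z)(z-\hat z)^\top],\ z-\hat z\bigr).
\]
\STATE Along the second trajectory, write $\psi_t=\psi(z_t)$. For $t=0,\ldots,T-1$, set
\begin{gather*}
M_t=\begin{pmatrix}1&0\\\psi_t&\psi_t(\psi_t-\psi_{t+1})^\top\end{pmatrix},\qquad y_t=c(z_t)\begin{pmatrix}1\\\psi_t\end{pmatrix},\\
\zeta_{t+1}=\Proj_{\cV_\zeta}[\zeta_t-\gamma_{t+1}M_t^\top\xi_t],\qquad
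\xi_{t+1}=\Proj_{\cV_\xi}[\xi_t+\gamma_{t+1}(M_t\zeta_t-y_t-\xi_t)].
\end{gather*}
\STATE With $\Gamma=\sum_{t=1}^T\gamma_t$, set $\hat\zeta=\Gamma^{-1}\sum_{t=1}^T\gamma_t\zeta_t$, and split it as $\hat\zeta=(\hat J,\svec\hat\Upsilon,\hat g^x,\hat g^u)$.
\STATE {\bf Output:} $\hat\Upsilon$, $\hat g^u$, and $\hat\mu$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm \ref{alg:critic}]\label{thm:critic}
Let $(K,b,\mu)$ have size at most $\ell$, let the projection sets be $\ell$-admissible, and let $T,\tilde T\ge T_0\ge\poly(\ell)$. Then, with probability at least $1-T_0^{-5}$,
\[
\|\hat\mu-\mu_{K,b}\|\le T_0^{-1/4},\qquad\|\hat\zeta-\zeta_{K,b}\|\le T_0^{-1/5}.
\]
\end{theorem}
\begin{proof} Deferred to \S\ref{pf:critic}. \end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
Let $r_0=\|\mu_0-\mu^*\|$. In this proof, constants $C$ do not depend on $s$, $S$, or $\varepsilon$. Call round $s$ \emph{successful} if the conclusion of Theorem \ref{thm:actor} holds with tolerance $\varepsilon_s$.

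Suppose that $\|\mu_s-\mu^*\|\le r_0$ and that round $s$ is successful. Then $\varepsilon_s\le C2^{-s}\varepsilon^2\le1$. Let $\bar z$ be the stationary mean of $\pi_{s+1}$ under $\mu_s$. By \eqref{eq:pyth} and \eqref{eq:growth}, both $\|K_{s+1}-K^*\|_\Fr$ and $\|\bar z-z^*(\mu_s)\|$ are at most $C\sqrt{\varepsilon_s}$. Since $b_{s+1}=[K_{s+1}\ I]\bar z$ and $b^*(\mu_s)=[K^*\ I]z^*(\mu_s)$, we obtain
\begin{equation}\label{eq:round}
\|K_{s+1}-K^*\|_\Fr+\|b_{s+1}-b^*(\mu_s)\|+\|\mu_{s+1}-\Lambda(\mu_s)\|\le C2^{-s/2}\varepsilon.
\end{equation}
Proposition \ref{prop:nash} then gives
\begin{equation}\label{eq:rec}
\|\mu_{s+1}-\mu^*\|\le L_*\|\mu_s-\mu^*\|+C2^{-s/2}\varepsilon,
\end{equation}
which is at most $r_0$ for small $\varepsilon$. Also $J_1(K_{s+1})\le J_1(K^*)+1$. By induction, up to and including the first unsuccessful round, the inputs have size at most a constant $\ell$. So Theorem \ref{thm:actor} applies to each of these rounds conditionally on the past, and some round fails with probability at most $\sum_s(C2^{-s}\varepsilon^2)^{10}\le\varepsilon^5$.

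Suppose that no round fails, and let $\lambda=\max\{L_*,2^{-1/2}\}<1$. Condition \eqref{eq:S} says $L_0^Sr_0<\varepsilon$. Unrolling \eqref{eq:rec} gives, for $s\in\{S-1,S\}$,
\[
\|\mu_s-\mu^*\|\le L_*^sr_0+Cs\lambda^{s-1}\varepsilon\le\bigl[L_0^{-1}(L_*/L_0)^s+Cs\lambda^{s-1}\bigr]\varepsilon.
\]
The right side of \eqref{eq:S} tends to infinity as $\varepsilon\to0$, and $L_*<L_0$. Hence, for small $\varepsilon$, the bracket is at most $1$, and the right side of \eqref{eq:round} at $s=S-1$ is at most $\varepsilon$. This proves the bounds on $\mu_S$ and $K_S$. Finally, $\|b_S-b^*\|\le\varepsilon+L_1\|\mu_{S-1}-\mu^*\|\le(1+L_1)\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:actor}}\label{pf:actor}

The following lemma describes one noisy update of the gain.

\begin{lemma}\label{lem:actor}
Let $K$ be stabilizing, $\gamma U_K\preceq I$, and $K'=K-\gamma(E_K+\mathcal E)$, where $\gamma\mathcal E^\top\mathcal E\preceq\theta Q$ and $0\le\theta<1$. Then $K'$ is stabilizing, and
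\[
(1-\theta)J_1(K')\le J_1(K)-\beta\,[J_1(K)-J_1(K^*)].
\]
\end{lemma}
\begin{proof} Deferred to \S\ref{pf:step}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:actor}]
Put $\delta=\varepsilon^{3/5}$, and apply Theorem \ref{thm:critic} conditionally on the past to each call at a policy in $\cP$. Outside an event of probability at most $\sum_{j\ge1}\max\{\varepsilon^{-3},j\}^{-5}\le2\varepsilon^{12}\le\varepsilon^{10}$, every such call has both errors at most $\delta$. We assume this from now on and show by induction that all iterates lie in $\cP$.

\vskip5pt
\noindent{\bf Part 1.} We bound $\Delta_n=J_1(K_n)-J_1(K^*)$. Note that $\beta\le1$, since $\gamma\le1/\|R\|$ and $\Phi_{K^*}\succeq\Psi$. Suppose that $J_1(K_n)\le J_0$. Then $\|P_{K_n}\|\le J_0/\smin(\Psi)$, so $\gamma U_{K_n}\preceq I$ by (a). The error $\mathcal E$ in the update direction satisfies $\|\mathcal E\|\le(1+\|K_n\|)\delta$. Therefore
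\[
\theta:=\gamma\|\mathcal E\|^2/\smin(Q)\lesssim\beta\varepsilon^{6/5}.
\]
For $\varepsilon\le1/\poly(\ell)$, this gives $\theta\le1/2$ and $2\theta J_0\le\beta\varepsilon/4$. Lemma \ref{lem:actor} yields first $J_1(K_{n+1})\le2J_0$, and then
\[
\Delta_{n+1}\le(1-\beta)\Delta_n+\beta\varepsilon/4,\qquad\text{so that}\qquad\Delta_{n+1}\le(1-\beta)^{n+1}\Delta_0+\varepsilon/4.
\]
Since $J_0\ge J_1(K_0)+\sigma^2\tr R$, we get $J_1(K_{n+1})\le J_0$ for small $\varepsilon$, which closes the induction. As $\Delta_0\le J_0-J^*$ by \eqref{eq:pyth}, condition (a) gives $\Delta_N\le\varepsilon/2$.

\vskip5pt
\noindent{\bf Part 2.} Fix $K=K_N$. The function $J(K,\cdot)$ is quadratic with minimizer $b^K$, so
\[
e_h:=[J(K,b_h)-J(K,b^K)]^{1/2}=\|b_h-b^K\|_{\mathcal H_K}/\sqrt2.
\]
If $(K,b_h)\in\cP$, then $b_{h+1}-b^K$ is within $\gamma^b\delta$ of $(I-\gamma^b\mathcal H_K)(b_h-b^K)$. By (b) and Proposition \ref{prop:bellman}, for $\varepsilon\le1/\poly(\ell)$,
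\[
e_{h+1}\le(1-\gamma^b\nu_K)e_h+\gamma^b\sqrt{\iota_K}\,\delta\le(1-\gamma^b\nu_K)e_h+\gamma^b\nu_K\sqrt\varepsilon/5.
\]
Hence $e_{h+1}\le\max\{e_0,\sqrt\varepsilon/5\}$, and $(K,b_{h+1})\in\cP$. The choice of $H$ gives $e_H\le\sqrt\varepsilon/2+\sqrt\varepsilon/5$. By \eqref{eq:pyth}, $J(K,b_H)-J^*=\Delta_N+e_H^2<\varepsilon$. The last critic call gives $\|\hat\mu-\mu_{K,b_H}\|\le\delta\le\sqrt\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:critic}}\label{pf:critic}

One lemma controls the sampling error of both trajectories.

\begin{lemma}\label{lem:sum}
Let $(K,b,\mu)$ have size at most $\ell$, let $(z_t)$ be stationary, and let $\cF_t$ be generated by $z_0,\ldots,z_t$. Let $\varphi$ be a polynomial of degree at most four with coefficients of magnitude $\lesssim1$, and put $\chi_t=\varphi(z_t,z_{t+1})-\EE\varphi(z_t,z_{t+1})$. For any $\cF_t$-measurable scalars $a_t$,
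\[
\Bigl\|\sum_{t<T}a_t\chi_t\Bigr\|_{L^p}\lesssim\Bigl(\sum_{t<T}\|a_t\|_{L^{2p}}^2\Bigr)^{1/2}+\sum_{0<t<T}\|a_t-a_{t-1}\|_{L^{2p}}.
\]
\end{lemma}
\begin{proof} Deferred to \S\ref{pf:sum}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critic}]
Let $\tau=T_0^{-1/4}\le1/\ell$. Lemma \ref{lem:sum}, with $a_t=1/\tilde T$ and $\varphi$ a coordinate function, gives $\|\hat z-\bar z\|_{L^p}\lesssim\tau^2$. Thus $\|\hat z-\bar z\|\le\tau$ except with probability $\lesssim\tau^p$. We condition on a first trajectory with this property, so that $\hat z$ and $\psi$ are deterministic.

\vskip5pt
\noindent{\bf Part 1.} We study the mean residual $r(\zeta)=\EE[M_t\zeta-y_t]$. Let $M=\EE M_t$. Taylor's formula at $\hat z$ reads $f(z)=f(\hat z)+\psi(z)^\top(\svec\Upsilon_K,\nabla f(\hat z))$. So \eqref{eq:bellman} shows that $r$ vanishes at $\zeta^\circ=(J(K,b),\svec\Upsilon_K,\nabla f(\hat z))$. Hence
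\begin{equation}\label{eq:res}
r(\zeta)=M(\zeta-\zeta^\circ),\qquad\|\zeta^\circ-\zeta_{K,b}\|=2\|\Upsilon_K(\hat z-\bar z)\|\lesssim\tau.
\end{equation}
Lemma \ref{lem:bounds} gives $\|M\|\lesssim1$, and we claim that $\|M^{-1}\|\lesssim1$. Since $M$ is block triangular, it suffices to treat the block $\Theta=\EE[\psi_t(\psi_t-\psi_{t+1})^\top]$. Take $\alpha=(\svec X,a)$ and $q(z)=\alpha^\top\psi(z)$. Given $z_t$, the vector $z_{t+1}$ is Gaussian with covariance $\Sigma$; call its mean $z^+$. Stationarity and the formula for the variance of a Gaussian quadratic give
\begin{align*}
2\alpha^\top\Theta\alpha&=\EE\bigl[(q(z_t)-q(z_{t+1}))^2\bigr]\ge\EE\Var(q(z_{t+1})\mid z_t)\\
&=2\|\Sigma^{1/2}X\Sigma^{1/2}\|_\Fr^2+\EE\|\nabla q(z^+)\|_\Sigma^2\gtrsim\|X\|_\Fr^2+\|\nabla q(\bar z)\|^2.
\end{align*}
The last step uses $\|\Sigma^{-1}\|\lesssim1$ and Jensen's inequality. Since $\nabla q(\bar z)=a+2X(\bar z-\hat z)$, we have $\|a\|\le\|\nabla q(\bar z)\|+2\|X\|_\Fr$. Thus $\alpha^\top\Theta\alpha\gtrsim\|\alpha\|^2$, which proves the claim.

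\vskip5pt
\noindent{\bf Part 2.} We compare the iterates $w_t=(\zeta_t,\xi_t)$ with a deterministic point $w=(\zeta,\xi)\in\cV_\zeta\times\cV_\xi$. Put
\[
G_t(w)=(M_t^\top\xi,\ \xi-M_t\zeta+y_t),\qquad G(w)=\EE G_t(w)=(M^\top\xi,\ \xi-r(\zeta)).
\]
Projection is nonexpansive, so $\|w_{t+1}-w\|^2\le\|w_t-w-\gamma_{t+1}G_t(w_t)\|^2$. Expanding and summing over $t<T$ gives $\sum_t\gamma_{t+1}\langle G(w_t),w_t-w\rangle\le\mathcal R(w)$, where
\[
\mathcal R(w)=\frac12\|w_0-w\|^2+\frac12\sum_t\gamma_{t+1}^2\|G_t(w_t)\|^2+\sum_t\gamma_{t+1}\langle G(w_t)-G_t(w_t),w_t-w\rangle.
\]
The entries of $M_t$ and $y_t$ are polynomials as in Lemma \ref{lem:sum}, and $\|w_t\|\le2\ell$. Therefore
\begin{equation}\label{eq:move}
\|G_t(w_t)\|_{L^{2p}}\lesssim1,\qquad\|w_{t+1}-w_t\|_{L^{2p}}\lesssim\gamma_{t+1}.
\end{equation}
The last term of $\mathcal R(w)$ splits into sums $\sum_ta_t\chi_t$, one for each entry of $M_t$ and $y_t$. In each of them $a_t=\gamma_{t+1}\phi(w_t)$, where $\phi$ is a polynomial of degree at most two with coefficients of magnitude $\lesssim1$. These weights are $\cF_t$-measurable. They satisfy $|a_t|\lesssim(t+1)^{-1/2}$ and, by \eqref{eq:move}, $\|a_t-a_{t-1}\|_{L^{2p}}\lesssim1/t$. Lemma \ref{lem:sum} and \eqref{eq:move} now give
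\begin{equation}\label{eq:regret}
\|\mathcal R(w)\|_{L^p}\lesssim\log T.
\end{equation}

\vskip5pt
\noindent{\bf Part 3.} We choose the comparison points. Since $M(\zeta_t-\zeta)=r(\zeta_t)-r(\zeta)$,
\[
\langle G(w_t),w_t-w\rangle=\xi^\top r(\zeta_t)+\|\xi_t\|^2-\xi_t^\top(r(\zeta)+\xi)\ge\xi^\top r(\zeta_t)-\tfrac14\|r(\zeta)+\xi\|^2.
\]
As $r$ is affine, the average $\tilde\zeta=\Gamma^{-1}\sum_{t<T}\gamma_{t+1}\zeta_t$ satisfies
\[
\xi^\top r(\tilde\zeta)\le\tfrac14\|r(\zeta)+\xi\|^2+\mathcal R(w)/\Gamma.
\]
Take $\zeta=\zeta_{K,b}$ and $\xi=\pm\tau\be_i$ for each coordinate $i$. Then $\|r(\zeta)+\xi\|\lesssim\tau$ by \eqref{eq:res}. Using \eqref{eq:regret} and $\Gamma\ge\gamma_0\sqrt T$, we find
\[
\|r(\tilde\zeta)\|_{L^p}\lesssim\tau+\frac{\log T}{\tau\sqrt T}\lesssim\tau\log T_0.
\]
Moreover, $\hat\zeta-\tilde\zeta=\Gamma^{-1}\sum_{t<T}\gamma_{t+1}(\zeta_{t+1}-\zeta_t)$ has $L^p$ norm $\lesssim T^{-1/2}\log T$ by \eqref{eq:move}. Together with \eqref{eq:res} and $\|M^{-1}\|\lesssim1$, this gives
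\[
\|\hat\zeta-\zeta_{K,b}\|_{L^p}\lesssim T_0^{-1/4}\log T_0.
\]
Take $p=120$. By Markov's inequality, the total failure probability over both trajectories is $\lesssim T_0^{-6}\log^{120}T_0$. This is at most $T_0^{-5}$ when $T_0\ge\poly(\ell)$.
\end{proof}

\section{Proofs of Propositions}

\subsection{Proof of Proposition \ref{prop:nash}}\label{pf:nash}
\begin{proof}
By Proposition \ref{prop:best}, $b^*(\mu)=\Omega v$ with $\Omega=[K^*Q^{-1}(I-A)^\top-R^{-1}B^\top]\Xi^{-1}$, and $\|\Omega\overline A\|\le L_1$. Let $Y=(I-A_{K^*})^{-1}$. By \eqref{eq:mean}, $\Lambda$ is affine with linear part $Y(B\Omega\overline A+\overline A)$. Hence $L_*\le\kappa(\|B\|L_1+\|\overline A\|)=L_0<1$, and $\Lambda$ has a unique fixed point.

It remains to exclude $L_*=L_0$; this is needed only for the exact threshold \eqref{eq:S}. Write $X=X^*$ and $U=R+B^\top XB$. Completing the square in $u$, the Riccati equation becomes
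\[
\|(x,u)\|_W^2+\|Ax+Bu\|_X^2=\|x\|_X^2+\|u+K^*x\|_U^2.
\]
At the stationary mean of $\pi_{K^*,b}$ we have $Ax+Bu=x-v$ and $x=Y(Bb+v)$. So $\|\bar z\|_W^2=\|b\|_U^2+2v^\top XY(Bb+v)-\|v\|_X^2$. Minimizing over $b$, for an arbitrary drift $v$, shows that $\Omega=-U^{-1}B^\top Y^\top X$. Since $B$ and $\overline A$ are nonzero, it follows that $L_1>0$.

If $L_*=L_0$, some unit vector $e$ attains equality in the triangle inequality above, with both summands nonzero. Thus $a=\overline Ae\ne0$ and $B\Omega a=\lambda a$ for some $\lambda>0$. With $y=Ya\neq0$, we get
\[
\lambda\,y^\top X(y-A_{K^*}y)=(B\Omega a)^\top Y^\top Xa=-\|\Omega a\|_U^2\le0.
\]
But the left side is positive, because $\|A_{K^*}y\|_X<\|y\|_X$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:best}}\label{pf:best}
\begin{proof}
The Riccati equation reads $X^*=Q_{K^*}+A_{K^*}^\top X^*A_{K^*}$. By Lemma \ref{lem:lyap}, $K^*$ is stabilizing, so $P_{K^*}=X^*$ and $E_{K^*}=0$. Lemma \ref{lem:expand} gives
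\[
J_1(K)-J_1(K^*)=\tr[\Phi_K(K-K^*)^\top U_{K^*}(K-K^*)].
\]
Since $\Phi_K\succeq\Psi$ and $U_{K^*}\succeq R$, this proves \eqref{eq:growth}.

Let $\mathcal C=[I-A\ \ {-B}]$. It has full row rank, because $\mathcal C(x,-K^*x)=(I-A_{K^*})x$. Hence $\Xi=\mathcal CW^{-1}\mathcal C^\top$ is invertible. The vector $z^*(\mu)=W^{-1}\mathcal C^\top\Xi^{-1}v$ solves $\mathcal Cz=v$ and is $W$-orthogonal to $\ker\mathcal C$. The mean $\bar z$ is the unique solution of $\mathcal Cz=v$ and $[K\ I]z=b$. Thus $\bar z=z^*(\mu)$ exactly when $b=b^K$, and in general
\[
\|\bar z\|_W^2=\|z^*(\mu)\|_W^2+\|\bar z-z^*(\mu)\|_W^2.
\]
Substituting into \eqref{eq:cost} proves \eqref{eq:pyth}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bellman}}\label{pf:bellman}
\begin{proof}
Let $y=z_t-\bar z$, so that $z_{t+1}-\bar z$ is $Fy$ plus independent centered noise. Up to an additive constant, $f(z_t)-\EE[f(z_{t+1})\mid z_t]$ equals
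\[
y^\top(\Upsilon_K-F^\top\Upsilon_KF)y+g^\top(I-F)y=y^\top Wy+2\bar z^\top Wy,
\]
which is $c(z_t)$ up to another constant. Taking stationary expectations identifies the constant and proves \eqref{eq:bellman}.

By \eqref{eq:mean}, $\bar z$ is affine in $b$ with Jacobian $Z=(I-F)^{-1}[0\ I]^\top$. So \eqref{eq:cost} gives $\nabla_bJ=2Z^\top W\bar z=g^u$ and $\mathcal H_K=2Z^\top WZ$. Differentiating $b=[K\ I]\bar z$ gives $[K\ I]Z=I$. Hence the singular values of $Z$ lie between $(1+\|K\|)^{-1}$ and $\sum_j\|F^j\|$, and Lemma \ref{lem:bounds} gives the eigenvalue bounds.
\end{proof}

\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:bounds}}\label{pf:bounds}
\begin{proof}
We have $Q_K\preceq P_K\preceq\ell\,\smin(\Psi)^{-1}I$. This bounds $K$ and $\Upsilon_K$, and hence $\Sigma$ and $\Sigma^{-1}$. Let $a=\smin(W)/\|\Upsilon_K\|\gtrsim1$. By \eqref{eq:ups}, $F^\top\Upsilon_KF\preceq(1-a)\Upsilon_K$. So $\|F^j\|^2\le(1-a)^j/a$, and $\sum_j\|F^j\|\le2a^{-3/2}$. This bounds $(I-F)^{-1}=\sum_jF^j$, the mean $\bar z$, and the stationary covariance $\sum_jF^j\Sigma(F^j)^\top$. The bounds on $J(K,b)$, on $g$, and on the Gaussian moments of $z_t$ follow.
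\end{proof}

\subsection{Proof of Lemma \ref{lem:actor}}\label{pf:step}
\begin{proof}
Write $P=P_K$ and $E=E_K$. Since $U_K\preceq I/\gamma$ and $K'-K=-\gamma(E+\mathcal E)$, Lemma \ref{lem:expand} gives
\[
Q_{K'}+A_{K'}^\top PA_{K'}-P\preceq\gamma\mathcal E^\top\mathcal E-\gamma E^\top E\preceq\theta Q_{K'}-\gamma E^\top E.
\]
Thus $X=P-\gamma E^\top E$ satisfies $X\succeq(1-\theta)Q_{K'}+A_{K'}^\top PA_{K'}\succeq0$. As $P\succeq X$, also $X\succeq(1-\theta)Q_{K'}+A_{K'}^\top XA_{K'}$. By Lemma \ref{lem:lyap}, $K'$ is stabilizing and $X\succeq(1-\theta)P_{K'}$. Taking the trace against $\Psi$ gives
\[
(1-\theta)J_1(K')\le J_1(K)-\gamma\,\smin(\Psi)\|E\|_\Fr^2.
\]
Now apply Lemma \ref{lem:expand} with $K^*$ in place of $K'$. By completing the square, the right side of \eqref{eq:expand} is $\succeq-E^\top U_K^{-1}E$. Hence $J_1(K)-J_1(K^*)\le\|\Phi_{K^*}\|\,\|E\|_\Fr^2/\smin(R)$. The two inequalities prove the lemma.
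\end{proof}

\subsection{Proof of Lemma \ref{lem:sum}}\label{pf:sum}
\begin{proof}
Fix $t$. Draw an independent stationary point $z_t'$, and evolve it by \eqref{eq:z} with the same subsequent noise as $z_t$. The new trajectory is stationary and independent of $\cF_t$, and $z_{t+j}-z'_{t+j}=F^j(z_t-z_t')$. By Jensen's inequality, the mean value theorem, H\"older's inequality, and Lemma \ref{lem:bounds},
\[
\|\EE[\chi_{t+j}\mid\cF_t]\|_{L^{2p}}\le\|\varphi(z_{t+j},z_{t+j+1})-\varphi(z'_{t+j},z'_{t+j+1})\|_{L^{2p}}\lesssim\|F^j\|+\|F^{j+1}\|.
\]
Hence $V_t=\sum_{j\ge0}\EE[\chi_{t+j}\mid\cF_t]$ converges in $L^{2p}$, with $\|V_t\|_{L^{2p}}\lesssim1$. The variable $Y_t=\chi_t+V_{t+1}-V_t$ is $\cF_{t+1}$-measurable, with $\EE[Y_t\mid\cF_t]=0$ and $\|Y_t\|_{L^{2p}}\lesssim1$. Summation by parts gives
\[
\sum_{t<T}a_t\chi_t=\sum_{t<T}a_tY_t+a_0V_0-a_{T-1}V_T+\sum_{0<t<T}(a_t-a_{t-1})V_t.
\]
Apply Lemma \ref{lem:burk} to the first sum on the right, and the Cauchy--Schwarz inequality to every product.
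\end{proof}

\section{Auxiliary Results}

\begin{lemma}[Lyapunov]\label{lem:lyap}
If $X\succeq0$, $Y\succ0$, and $X\succeq Y+Z^\top XZ$, then $\rho(Z)<1$ and $X\succeq\sum_{j\ge0}(Z^j)^\top YZ^j$.
\end{lemma}
\begin{proof}
Iterating the hypothesis bounds every partial sum by $X$. So the series converges, and $Z^j\to0$.
\end{proof}

\begin{lemma}\label{lem:expand}
For stabilizing $K$ and any $K'=K+\Delta$,
\begin{equation}\label{eq:expand}
Q_{K'}+A_{K'}^\top P_KA_{K'}-P_K=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top U_K\Delta.
\end{equation}
If $K'$ is stabilizing, the trace of this matrix against $\Phi_{K'}$ is $J_1(K')-J_1(K)$.
\end{lemma}
\begin{proof}
Expand the left side in $\Delta$ and use the equation for $P_K$. For the trace, use $\Phi_{K'}-A_{K'}\Phi_{K'}A_{K'}^\top=\Psi$ and \eqref{eq:cost}.
\end{proof}

\begin{lemma}[Burkholder]\label{lem:burk}
For $p\ge2$ there is $C_p$ such that every finite sequence of real martingale differences $X_t$ satisfies
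\[
\Bigl\|\sum_tX_t\Bigr\|_{L^p}\le C_p\Bigl\|\Bigl(\sum_tX_t^2\Bigr)^{1/2}\Bigr\|_{L^p}\le C_p\Bigl(\sum_t\|X_t\|_{L^p}^2\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
The first inequality is the square function inequality \citep{burkholder1973}. The second is the triangle inequality in $L^{p/2}$.
\end{proof}

\end{document}
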